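# Products of Variational Posteriors: Robust Recovery of the Full Posterior with the Optimal Number of Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

We split $n$ observations into $m$ subsets, apply variational Bayes (VB) to each, and combine the results once. We ask how large $m$ can be if the output is to agree with the full-data posterior in total variation. Our procedure leaves the subset likelihoods untempered, screens the variational posteriors with a Wasserstein median, and multiplies those that remain.

In smooth, well-specified parametric models, the Gaussian variational family allows $m=o(n^{3/4})$. Laplace approximations and the customary likelihood power adjustment can already fail at $m\asymp n^{1/2}$. Families with polynomial log-densities of degree $k$ allow $m=o(n^{1-1/(2k)})$. In both cases the posterior of the clean data is recovered even when $o(\sqrt m/\log^2 n)$ subsets are corrupted arbitrarily. The reason is that the frequentist bias of a variational score is only of the order of the variational gap.

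We also prove a matching converse. On a fixed class of smooth models, no rule that replaces each subset log-posterior by a polynomial of degree $k$ yields a uniformly accurate product for larger $m$. In this sense, VB is an optimal summary of a subset posterior.

## 1. Introduction

Bayesian inference on a large dataset meets two obstacles. The posterior is costly to compute, and a few corrupted observations can move it arbitrarily far. VB addresses the first obstacle and has well-developed frequentist guarantees (Wang and Blei, 2019; Zhang and Gao, 2020). Splitting the data into $m$ subsets of size $l=n/m$ helps with both, since the subsets are processed in parallel and an outlier spoils only one of them. Both benefits grow with $m$.

Minsker et al. (2017) raise each subset likelihood to the power $m$ and take a median of the resulting posteriors. Madrid Padilla, Fan and Lin (2025) replace these posteriors by variational approximations and obtain the *VM-Posterior*. They prove robustness and contraction at the rate of a single subset. Their Bernstein–von Mises theorem holds for fixed $m$, and its limit is centered at the mean of one subset posterior. This leaves open whether variational subset posteriors can reproduce the full posterior, and for which $m$.

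The main difficulty is bias. A subset estimate typically has bias of order $1/l$. This bias does not average out, and it exceeds the posterior spread once $m\gg\sqrt n$ (Zhang, Duchi and Wainwright, 2013; Liu and Ihler, 2014). Li, Srivastava and Dunson (2017) reach accuracy $o_P(n^{-1/2})$ with a Wasserstein barycenter by assuming an unbiased maximum likelihood estimator. Minsker and Yao (2022) prove an efficient Bernstein–von Mises theorem for a robust posterior, with no outliers present and with $m=o(\sqrt n)$. The usual remedies are resampling within subsets (Zhang, Duchi and Wainwright, 2013; Scott et al., 2016) and further communication (Jordan, Lee and Yang, 2019).

We show that the variational step can itself remove the bias. The *Variational Product Posterior* (VP-Posterior) has two stages.

- **Partitioning and VB approximation.** Each subset posterior is approximated by VB, with likelihood power one.
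- **Robust aggregation.** A Wasserstein median is used to discard implausible approximations, and the rest are multiplied.

Our contributions are the following.

- **Bias of the order of the variational gap.** For a family of degree $k$, the score error of one subset has size $l^{1-k/2}$, up to logarithms. Its expectation is only $O(l^{1-k})$, at every parameter value (Theorem 3).
- **Robust recovery of the full posterior.** The VP-Posterior merges in total variation with the clean full-data posterior when $m=o(n^{1-1/(2k)})$ and $o(\sqrt m/\log^2 n)$ subsets are corrupted. We also find its limit at the threshold (Theorem 4).
- **Optimality of VB.** No measurable rule that summarizes subset posteriors by polynomials of degree $k$ gives a uniformly accurate product beyond this threshold (Theorem 7). This covers every divergence and every likelihood power.

Multiplying approximate subset posteriors is an old idea (Tresp, 2000; Broderick et al., 2013; Neiswanger, Wang and Xing, 2014), and polynomial summaries appear in Huggins, Adams and Broderick (2017). To our knowledge, the thresholds and their optimality are new.

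The closest result on VB is due to Katsevich and Rigollet (2024). They use the variational optimality equations to show that Gaussian VB approximates the posterior mean unusually well. That does not settle our question, because the exact posterior mean also has bias of order $1/l$ in general. We combine the optimality equations with a duality argument. The argument is related to the Bayesian computation of frequentist expansions by Bickel and Ghosh (1990), and to Aubin–Nitsche duality for finite elements (Ciarlet, 1978). A model-specific relative of the cancellation for $k=2$ is the correction of weighted empirical logits in Cox (1970).

### 1.1 Outline

Section 2 defines the VP-Posterior and states the bias theorem. Section 3 treats robustness and asymptotic normality, and Section 4 treats optimality. Section 5 describes the computation, and Section 6 concludes. The proofs are in the appendices.

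### 1.2 Notation

We write $|\cdot|$ for Euclidean norms, $B(\theta,r)$ for closed balls, and $\Phi$ for the standard normal distribution function. The polynomials on $\mathbb R^d$ of degree at most $k$ form the space $\mathcal P_k$. We set $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$.

The integers $d\ge1$ and $k\ge2$ are fixed, and $l\to\infty$ throughout. Put
$$\varepsilon=l^{-1/2},\qquad \tau=\log l .$$
Constants $c,C$ may change from line to line. A quantity is $\tilde O(x)$ if it is bounded by $Cx\tau^C$. It is *negligible* if it is $O(l^{-a})$ for every $a$.

## 2. The VP-Posterior

### 2.1 Model Setup and Data Partitioning

Let $\Theta\subseteq\mathbb R^d$ be open, let $\{p_\theta\}$ be positive densities, and put $\ell(\theta,x)=\log p_\theta(x)$. The prior has a bounded positive density $\pi$. The clean observations $X_1,\dots,X_n$ are i.i.d. from $P_{\theta_0}$, and $\Pi_n$ is their posterior. They are split into groups $G_1,\dots,G_m$ of size $l$. The $j$th subset posterior is
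$$\Pi^{(j)}(dt)\propto e^{V_j(t)}dt,\qquad V_j(t)=\sum_{X\in G_j}\ell(t,X)+\log\pi(t).$$
Let $U\ni\theta_0$ be an open ball whose closure lies in $\Theta$.

**Assumption 1 (Smoothness).** The functions $\log\pi$ and $\ell(\cdot,x)$ are smooth on $U$, and each derivative of $\log\pi$ is bounded there. For all $i,a\ge1$,
$$\sup_{\theta\in U}E_\theta\sup_{t\in U}|\nabla^i\ell(t,X)|^a<\infty .$$
The Fisher information $I(\theta)$ is uniformly positive definite on $U$.

**Assumption 2 (Separation).** For every $\delta>0$ there is $c>0$ such that the event
$$\sup_{|t-\theta|\ge\delta}\ \sum_{i=1}^l\{\ell(t,X_i)-\ell(\theta,X_i)\}\le-cl$$
fails with negligible $P_\theta$-probability, uniformly in $\theta\in U$.

The last assumption is imposed only when the Gaussian variational family is used.

**Assumption 3 (Growth).** We have $\Theta=\mathbb R^d$ and
$$|\ell(t,x)-\ell(0,x)|+|\log\pi(t)|\le M(x)e^{C|t|},$$
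where $\sup_{\theta\in U}E_\theta M^a<\infty$ for all $a$.

If $\ell(\cdot,x)$ is concave, Assumption 2 follows from Assumption 1 after shrinking $U$. Logistic and Poisson regression with bounded nondegenerate covariates and a Gaussian prior satisfy all three assumptions.

### 2.2 The Likelihood Power

A solvable example explains why we use power one and a product. Let the observations be exponential with rate $e^\theta$, and use a flat prior in this subsection only. Let $S_j$ be the sum of the $j$th group. When the likelihood is raised to a power $\alpha$, Gaussian VB returns
$$\mathcal N\Big(\mu_j,\frac1{\alpha l}\Big),\qquad \mu_j=\log\frac l{S_j}-\frac1{2\alpha l}.\tag{1}$$

The product of the $1/\alpha$ powers of these densities is proportional to $\mathcal N(\bar\mu,1/n)$. For $\alpha=m$ this is their Wasserstein barycenter. For $\alpha=\infty$ it is the product of the Laplace approximations. Algorithm 1 of Madrid Padilla, Fan and Lin (2025), applied with $\alpha=m$, gives the VM-Posterior $\mathcal N(\operatorname{med}_j\mu_j,1/n)$.

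**Proposition 1.** *In this example the following hold.*

*(a) We have $\|\mathcal N(\bar\mu,1/n)-\Pi_n\|_{\rm TV}=2\Phi(|a_n|/2)-1+o_P(1)$, where*
$$a_n=\frac{1-1/\alpha}{2}\,\frac m{n^{1/2}}+\frac{1+o(1)}{12}\,\frac{m^2}{n^{3/2}} .$$

*(b) Let $m\to\infty$. The coverage of the central 95% interval of the VM-Posterior tends to $2\Phi\big(\sqrt{2/\pi}\,\Phi^{-1}(0.975)\big)-1\approx0.88$ if $m=o(\sqrt n)$. It tends to $0$ if $m/\sqrt n\to\infty$.*

Thus the median loses calibration even on clean data. Among fixed powers, only $\alpha=1$ passes the $\sqrt n$ barrier. We next show that the cancellation at power one occurs in every smooth model, and to higher order for richer families.

### 2.3 Variational Posterior Computation and Bias

The subset variational posterior is any global minimizer
$$\widehat Q_j\in\arg\min_{Q\in\mathcal Q}\mathrm{KL}(Q\,\|\,\Pi^{(j)}).$$
We consider two choices of $\mathcal Q$.

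- The family $\mathcal Q_{\rm GG}$ consists of all nondegenerate Gaussian distributions. For this family we set $k=2$.
- The family $\mathcal Q_k$ consists of the densities proportional to $e^{\phi}1_{W_j}$ with $\phi\in\mathcal P_k$. Here $W_j$ is the ball of radius $\varepsilon\tau$ around a maximizer of $V_j$. The restriction to $W_j$ makes every $e^\phi$ integrable.

In both cases the log-density of $\widehat Q_j$ on its support is a polynomial $\phi_j\in\mathcal P_k$, which we regard as a function on $\mathbb R^d$. Choices are assumed measurable. If an optimizer does not exist, any member of the family may be used. The *score error* is
$$\eta_j(t)=\nabla\phi_j(t)-\nabla V_j(t).$$

**Proposition 2 (Variational approximation gap).** *Under the assumptions of Section 2.1, outside an event of negligible $P_\theta$-probability, the minimizer exists and*
$$\mathrm{KL}(\widehat Q_j\|\Pi^{(j)})=\tilde O(l^{1-k}),\qquad |\eta_j(\theta)|=\tilde O(l^{1-k/2}).$$
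*This holds uniformly for $\theta$ in compact subsets of $U$.*

A product of approximations is correctly centered when $\sum_j\eta_j(\theta_0)=o_P(\sqrt n)$. Proposition 2 and the triangle inequality give this only for $m\ll n^{1-1/k}$. The expectation of the score error is, however, much smaller than this bound on its size. To avoid moment conditions on rare events, put $\bar\eta_j=\eta_j1\{|\eta_j|\le l\}$.

**Theorem 3 (Bias of the variational score).** *Under the assumptions of Section 2.1, there is a continuous function $\beta_k:U\to\mathbb R^d$ such that*
$$E_\theta\,\bar\eta_j(\theta)=l^{1-k}\beta_k(\theta)+O(l^{-k}),$$
*uniformly on compact subsets of $U$.*

Taylor approximation does not share this property. In the example of Section 2.2, the Taylor polynomial of even degree $k$ at the mode has score error
$$l\Big(e^x-\sum_{i<k}x^i/i!\Big),\qquad x=\theta_0+\log(S_j/l).$$
This is nonnegative, and its mean is of order $l^{1-k/2}$. So VB of degree $k$ matches the bias order of Taylor expansion of degree $2k$.

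### 2.4 Aggregation Step

The *Wasserstein metric median* of $\widehat Q_1,\dots,\widehat Q_m$ is the member of this list that is the center of the smallest ball containing more than half of the list. We use the distance $W_1$ with Euclidean cost. Let $\tilde\theta$ be the mean of this median, and set
$$D=B(\tilde\theta,\varepsilon\tau),\qquad J=\Big\{j:\ \sup_D|\nabla\phi_j|\le\tau^2\sqrt l\Big\}.$$
The **VP-Posterior** is
$$Q^*(dt)\propto 1_D(t)\,\pi(t)\prod_{j\in J}\frac{e^{\phi_j(t)}}{\pi(t)}\,dt .\tag{2}$$
It is defined arbitrarily if $D\not\subset\Theta$. This step uses the prior, the value of $l$ and the $m$ variational posteriors. It uses neither the data nor the sampling model.

## 3. Robustness and Asymptotic Normality of the VP-Posterior

An adversary who sees all the data may replace up to $K<m/2$ of the $\widehat Q_j$ by arbitrary distributions of the same form. This covers $K$ outliers of any nature. The target $\Pi_n$ is always the posterior of the clean sample. Write $I_0=I(\theta_0)$ and $Z^{(n)}=n^{-1/2}\sum_i\nabla\ell(\theta_0,X_i)$.

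**Theorem 4.** *Suppose the assumptions of Section 2.1 hold and $m$ grows at most polynomially in $l$.*

*(a) We have*
$$\|Q^*-\Pi_n\|_{\rm TV}=O_P\Big(\frac{\sqrt n}{l^{k}}+\frac{\log^Cl}{l^{(k-1)/2}}+\frac{K\log^2l}{\sqrt m}\Big).$$
*The bound is uniform over adversaries, over $\theta_0$ in compact subsets of $U$, and over models that share the prior and the constants in the assumptions.*

*(b) If $K\log^2l=o(\sqrt m)$ and $\sqrt n\,l^{-k}\to c_0\in[0,\infty)$, then*
$$\Big\|Q^*-\mathcal N\Big(\theta_0+\frac{I_0^{-1}\{Z^{(n)}+c_0\beta_k(\theta_0)\}}{\sqrt n},\ \frac{I_0^{-1}}n\Big)\Big\|_{\rm TV}\xrightarrow{P}0 .$$
*Consequently,*
$$\|Q^*-\Pi_n\|_{\rm TV}\xrightarrow{P}2\Phi\big(c_0|I_0^{-1/2}\beta_k(\theta_0)|/2\big)-1 .$$

The conditions $\sqrt n\,l^{-k}\to0$, $m=o(l^{2k-1})$ and $m=o(n^{1-1/(2k)})$ are equivalent. Taking $c_0=0$ therefore gives the following.

**Corollary 5.** *If $m=o(n^{1-1/(2k)})$ and $K=o(\sqrt m/\log^2n)$, then $\|Q^*-\Pi_n\|_{\rm TV}\to0$ in probability. Equal-tailed credible intervals for linear functionals then have asymptotically nominal coverage and efficient length.*

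With $m\approx n^{1-1/(2k)}/\log n$, the clean posterior is recovered in the presence of $n^{1/2-1/(4k)}/\log^3n$ arbitrary outliers. For ordinary Gaussian VB this number is $n^{3/8}/\log^3n$.

The condition on $K$ is sharp up to its logarithm, by a standard coupling argument (compare Yin et al., 2018). Suppose $m\to\infty$ and $K\ge c\sqrt m$, and let $\theta_1=\theta_0+a/\sqrt n$ with $a\ne0$ small. Pinsker's inequality gives $\|P_{\theta_0}^l-P_{\theta_1}^l\|_{\rm TV}\le c/(2\sqrt m)$. The two samples can therefore be coupled so that, with probability tending to one, they differ in at most $K$ groups. A uniformly accurate procedure would have to be close to both clean posteriors. This is impossible, because their rescaled centers have different limit laws.

## 4. Optimality of the VP-Posterior

Could another way of fitting $\phi_j$ allow more subsets? We compare VB with all rules that act on the subset posterior.

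**Definition 6.** A *summary rule of degree $k$* is a measurable map from a subset posterior $\Pi^{(j)}$ to a polynomial $\phi_j\in\mathcal P_k$. The map may depend on $l$ and $m$. A *product posterior* based on the rule is a probability measure
$$Q(dt)\propto1_D(t)\,\pi(t)\prod_{j=1}^m\frac{e^{\phi_j(t)}}{\pi(t)}\,dt,$$
where $D$ is any data-dependent Borel set.

No continuity is required. Laplace and Taylor approximations, moment matching, and minimization of any divergence at any likelihood power are all summary rules. In the setting of Theorem 4 with $K=0$, screening discards nothing with probability tending to one, so (2) is of this form.

The hard models come from the classical fact that a stopping rule changes sampling distributions but not the likelihood (see Lindley and Phillips, 1976). Take a coin with head probability $\sigma(\theta)=e^\theta/(1+e^\theta)$, and the prior $\pi=\sigma'$. A *run of type $i$* tosses the coin until the first tail, but at most $i+1$ times.

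Fix $u=(u_0,\dots,u_{2k-1})\in\mathcal U=[1,2]^{2k}$. To generate one observation, perform an independent Poisson$(u_i)$ number of runs of each type $i$. Record the total numbers $(a,b)$ of heads and tails. Then
$$p_{\theta,u}(a,b)=c_u(a,b)\,\sigma(\theta)^a\{1-\sigma(\theta)\}^b .\tag{3}$$
If $d>1$, append an independent normal vector with identity covariance and unknown mean $\vartheta\in\mathbb R^{d-1}$, and give $\vartheta$ a standard normal prior.

Each $u$ defines a model with a concave log-likelihood. These models satisfy Assumptions 1–3 on any ball, with constants that do not depend on $u$.

**Theorem 7.** *Let $Q$ be a product posterior based on any summary rule of degree $k$. Suppose that, for clean data from the models (3),*
$$\sup_{u\in\mathcal U}\ \sup_{|\theta_0|\le1}E_{\theta_0,u}\|Q-\Pi_n\|_{\rm TV}\to0 .\tag{4}$$
*Then $m=o(n^{1-1/(2k)})$.*

Together, Theorems 4 and 7 show that **some summary rule of degree $k$ achieves (4) if and only if $m=o(n^{1-1/(2k)})$, and VB achieves it whenever any rule does.** For Gaussian summaries the exact threshold is $n^{3/4}$.

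Theorem 7 concerns uniform accuracy of products of posterior summaries. It does not restrict methods that resample within a subset, communicate again, or aggregate in another way.

## 5. Computation Algorithms

**Gaussian family.** Let $\widehat Q_j=\mathcal N(\mu_j,\Sigma_j)$ and let the prior be $\mathcal N(\mu_0,\Sigma_0)$. After screening, $Q^*$ is the restriction to $D$ of $\mathcal N(\mu_*,\Sigma_*)$, where
$$\Sigma_*^{-1}=\sum_{j\in J}\Sigma_j^{-1}-(|J|-1)\Sigma_0^{-1},\qquad 
\Sigma_*^{-1}\mu_*=\sum_{j\in J}\Sigma_j^{-1}\mu_j-(|J|-1)\Sigma_0^{-1}\mu_0 .$$

**Polynomial families.** Start from the Laplace approximation on $W_j$. Repeatedly replace $\phi$ by the least-squares projection of $V_j$ onto $\mathcal P_k$ under the weight $e^\phi1_{W_j}$. This is the regression iteration of Salimans and Knowles (2013).

The induction in Lemma 8 shows that each step gains one power of $\varepsilon$. After $2k+1$ steps with exact integrals, the iterate has the same expansion as the global minimizer, to the order used in our proofs. Theorems 3 and 4 therefore also hold for this iterate.

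## 6. Conclusion and Future Direction

In divide-and-conquer inference, the variational gap is usually treated as the price of fast computation. At likelihood power one, the Kullback–Leibler projection also cancels bias. Its product is accurate over the largest range of $m$ available to any posterior summary of the same degree. A median then supplies robustness with no first-order loss of efficiency, provided it is used only for screening.

The cancellation relies on a well-specified model for the clean data, and we have kept the dimension fixed. Mean-field and mixture families are not covered. Growing dimension and latent variable models are natural next cases.

## Appendix A. Proof of Proposition 2

Fix a compact set $\Theta_1\subset U$ and a point $\theta\in\Theta_1$. All bounds below are uniform in $\theta$. Drop the index $j$, take $l$ large, and put $N=2k+2$ and $I=I(\theta)$. Define
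$$\lambda_i=E_\theta\nabla^i\ell(\theta,X),\qquad Z_i=\varepsilon\sum_{X\in G}\{\nabla^i\ell(\theta,X)-\lambda_i\},\qquad Z=(Z_1,\dots,Z_{N+1}).$$
By Scheffé's lemma and Assumption 1, all joint moments of the $\nabla^i\ell(\theta,X)$ are continuous in $\theta$. Fubini's theorem then gives the usual identities $\lambda_1=0$ and $\lambda_2=-I$.

**The good event.** Let $\mathcal E_\theta$ be the event on which:

- $|Z|\le\tau^{2/3}$;
- the sample means of $\sup_{t\in U}|\nabla^i\ell(t,X)|$ for $1\le i\le N+2$, and of $M(X)$ if Assumption 3 is used, are at most a large constant;
- the event in Assumption 2 occurs, for a small fixed $\delta$.

Its complement has negligible probability. To see this for the first two items, truncate the summands at $l^{1/4}$. This has negligible effect because all moments are bounded. Bernstein's inequality then gives a bound $Ce^{-c\tau^{4/3}}$. We work on $\mathcal E_\theta$ for the rest of this appendix.

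**Local coordinates.** Put
$$h=y+I^{-1}Z_1,\qquad t(y)=\theta+\varepsilon h,$$
$$v(y)=V(t(y))-V(t(0)),\qquad \hat v(y)=\phi(t(y))-\phi(t(0)),\qquad r=v-\hat v .$$
For functions of $y$, the symbol $\tilde O$ refers to the $C^2$ norm on $\{|y|\le3\tau\}$.

Say that $F$ has an *expansion of order $L$* if
$$F(y)=\sum_{i<L}\varepsilon^iF_i(y,Z)+\tilde O(\varepsilon^L),\qquad F_i(-y,-Z)=(-1)^iF_i(y,Z).$$
Here each $F_i$ must be a polynomial that does not depend on $l$, with coefficients continuous in $\theta$.

By Taylor's theorem, $v$ has an expansion of order $N$. Its term $v_i$ is
$$\frac{\lambda_{i+2}[h^{\otimes(i+2)}]}{(i+2)!}+\frac{Z_{i+1}[h^{\otimes(i+1)}]}{(i+1)!}+\frac{\nabla^i\log\pi(\theta)[h^{\otimes i}]}{i!}$$
minus the value of this expression at $y=0$. In particular,
$$v_0=-\tfrac12y^\top Iy,\qquad \deg_yv_i\le i+2 .\tag{5}$$

For small $\delta$ we have $\nabla^2v\preceq-I/2$ on $\{|t(y)-\theta|\le\delta\}$. Also $\nabla v(0)=\tilde O(\varepsilon)$. Together with separation, this gives
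$$v(y)\le1-c|y|^2\ \text{ if }|t(y)-\theta|\le\delta,\qquad \Pi^{(j)}(|t-\theta|>\delta)\le e^{-cl}.\tag{6}$$
The posterior mass outside $B=\{|y|\le\tau/2\}$ is therefore negligible. Since $\pi$ is bounded, the mode exists and has $y$-coordinate $\tilde O(\varepsilon)$. For $\mathcal Q_k$ it follows that $B\subset W\subset\{|y|\le2\tau\}$. For $\mathcal Q_{\rm GG}$ we set $W=\mathbb R^d$.

Let $q\propto e^{\hat v}1_W$ be the variational density of $y$, and let $\gamma=\mathcal N(0,I^{-1})$.

**Lemma 8.** *On $\mathcal E_\theta$ a minimizer exists. For every minimizer, $\hat v$ has an expansion of order $N$ with leading term $v_0$, and*
$$r=\tilde O(\varepsilon^{k-1}),\qquad \operatorname{Cov}_q(r,g)=0\quad\text{for all }g\in\mathcal P_k .\tag{7}$$

*Proof.* **Existence.** Sublevel sets of the Kullback–Leibler divergence are weakly compact and consist of absolutely continuous measures. It suffices to check that an absolutely continuous weak limit of members of $\mathcal Q$ lies in $\mathcal Q$. This is clear for Gaussians. For $\mathcal Q_k$, suppose the nonconstant coefficients diverge. Along a subsequence, the measures then concentrate on the maximizers in $W$ of a nonconstant polynomial, which form a null set.

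**A first bound.** The competitor proportional to $e^{v_0}1_W$ has divergence $\tilde O(\varepsilon)$, by (6) and $v=v_0+\tilde O(\varepsilon)$. When $W=\mathbb R^d$ we also use Assumption 3. It gives $|v(y)|\le Cl\,e^{C\varepsilon|y|}$, so the tail contribution is negligible.

Pinsker's inequality, applied to the competitor and to $q$, gives $\|q-\gamma\|_{\rm TV}=\tilde O(\varepsilon^{1/2})$. By Lemma 9, $\hat v-v_0=\tilde O(\varepsilon^{1/2})$. Hence $\int_{B^c}(1+|y|)^a(1+|v|)\,q$ is negligible for each $a$.

**Stationarity.** The derivative of the divergence along $\hat v+sg$ at $s=0$ is $-\operatorname{Cov}_q(r,g)$. This proves the second part of (7). For multi-indices with $1\le|a|,|b|\le k$, put
$$\Gamma_{ab}=\operatorname{Cov}_q(y^a,y^b),\qquad T_qF=\sum_{a,b}y^a(\Gamma^{-1})_{ab}\operatorname{Cov}_q(y^b,F).$$
The operator $T_q$ fixes the members of $\mathcal P_k$ that vanish at $0$. Stationarity says that
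$$\hat v=T_qv=v_0+T_q(v-v_0).\tag{8}$$
The matrix $\Gamma$ is within $\tilde O(\varepsilon^{1/2})$ of its invertible counterpart under $\gamma$. So (8) gives $\hat v=v_0+\tilde O(\varepsilon)$, an expansion of order one.

**Induction.** Suppose $\hat v$ has an expansion of order $L<N$. Up to negligible errors, each integral in (8) has the form
$$\int_BFe^{\hat v-v_0}d\gamma\Big/\int_Be^{\hat v-v_0}d\gamma .$$
Expand the exponential. Integrate the resulting polynomials over $\mathbb R^d$ instead of $B$, which is a negligible change. Invert the denominator and $\Gamma$ by geometric series. Their leading terms do not involve $Z$, so all coefficients remain polynomial in $Z$.

Since $v-v_0$ carries a factor $\varepsilon$, this determines the right side of (8) up to $\tilde O(\varepsilon^{L+1})$. The parity condition says that the formal series is invariant under $(\varepsilon,y,Z)\mapsto(-\varepsilon,-y,-Z)$. The projection commutes with this substitution, because both $\gamma$ and $\mathcal P_k$ are invariant under $y\mapsto-y$. Thus $\hat v$ has an expansion of order $L+1$.

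**The residual.** By (5), $T_q$ fixes $v^\circ=\sum_{i\le k-2}\varepsilon^iv_i$. Therefore $r=(\mathrm{Id}-T_q)(v-v^\circ)=\tilde O(\varepsilon^{k-1})$. ∎

Let $q_B$ be $q$ conditioned on $B$. Up to negligible terms, the variational gap equals
$$\log\int e^r\,dq_B-\int r\,dq_B=\tilde O(\varepsilon^{2k-2}).$$
Moreover,
$$\eta(t(y))=-\varepsilon^{-1}\nabla r(y)=\tilde O(\varepsilon^{k-2})\qquad(|y|\le3\tau),\tag{9}$$
where the bound is pointwise. Since $\theta=t(-I^{-1}Z_1)$, Proposition 2 follows. ∎

## Appendix B. Proof of Theorem 3

Write $b_l(\theta)=E_\theta\bar\eta(\theta)$. We first expand $b_l$ in powers of $1/l$. We then show that the first $k-1$ coefficients vanish, without computing them.

**Step 1: only integer powers of $1/l$ occur.** By Lemma 8 and (9), on $\mathcal E_\theta$,
$$\bar\eta(\theta)=\sum_{i=0}^{2k}\varepsilon^{i}A_i(Z)+\tilde O(\varepsilon^{2k+1}),\qquad A_i(-Z)=(-1)^iA_i(Z),$$
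where the $A_i$ are polynomials. The event $\mathcal E_\theta^c$ contributes negligibly to the expectations of $\bar\eta(\theta)$ and of each $A_i(Z)$.

The vector $Z$ is centered, and its joint cumulants of order $a\ge2$ equal $\varepsilon^{a-2}$ times a continuous function of $\theta$. By the moment–cumulant formula, the mean of a monomial of degree $a$ in $Z$ is a polynomial in $\varepsilon$ with the parity of $a$. Hence only even powers of $\varepsilon$ survive:
$$b_l(\theta)=\sum_{i=0}^{k-1}l^{-i}b^{(i)}(\theta)+O(l^{-k}).\tag{10}$$
The functions $b^{(i)}$ are continuous, and the remainder is uniform on compact subsets of $U$.

**Step 2: passage to the posterior.** Let $f\in C_c^\infty(U;\mathbb R^d)$ have support $\Theta_f$, and let $\Theta_1\subset U$ be a compact neighborhood of $\Theta_f$. Put $H=\int f\cdot\bar\eta\,d\Pi^{(j)}$, which depends only on the data. By Bayes' formula,
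$$\int f\cdot b_l\,\pi\,d\theta=\int_\Theta E_\theta[H]\,\pi(\theta)\,d\theta .\tag{11}$$
The contribution of $\Theta_1^c$ to the right side is at most
$$Cl\int_{\Theta_1^c}E_\theta[\Pi^{(j)}(\Theta_f)]\,\pi\,d\theta
=Cl\int_{\Theta_f}E_\theta[\Pi^{(j)}(\Theta_1^c)]\,\pi\,d\theta .$$
The two integrals agree because each is the prior predictive mean of $\Pi^{(j)}(\Theta_f)\,\Pi^{(j)}(\Theta_1^c)$. The second is negligible by (6). Since $|H|\le Cl$, it remains to bound $H$ on $\mathcal E_\theta$ for $\theta\in\Theta_1$.

**Step 3: orthogonality.** Add a constant to $r$ so that the posterior conditioned on $B$ is $e^r\,dq_B$. Then (7) still holds. Put
$$g(y)=f(t(y)),\qquad \mathcal Sg=\operatorname{div}g+g\cdot\nabla\hat v .$$
By (9) and integration by parts, up to negligible terms,
$$\varepsilon H=-\int g\cdot\nabla(e^r-1)\,dq_B=\int(e^r-1)\,\mathcal Sg\,dq_B .$$
The boundary term is negligible because the density of $q_B$ is at most $Ce^{-c\tau^2}$ on $\partial B$.

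Expand $\mathcal Sg$ up to an error $\tilde O(\varepsilon^{k-1})$ in supremum norm. The coefficient of $\varepsilon^i$ in $g$ has degree at most $i$ in $y$. For $i\le k-2$, the coefficient of $\varepsilon^i$ in $\nabla\hat v$ is $\nabla v_i$ by (7), and it has degree at most $i+1$. Hence
$$\mathcal Sg=\psi+\tilde O(\varepsilon^{k-1})$$
for some $\psi\in\mathcal P_{k-1}$ with coefficients $\tilde O(1)$.

Now use $\int e^r\,dq_B=1$ and $r=\tilde O(\varepsilon^{k-1})$:
$$\varepsilon H=\operatorname{Cov}_{q_B}(e^r,\psi)+\tilde O(\varepsilon^{2k-2})
=\operatorname{Cov}_{q_B}(r,\psi)+\tilde O(\varepsilon^{2k-2}).$$
The last covariance is negligible by (7). Therefore $H=\tilde O(\varepsilon^{2k-3})=o(l^{2-k})$.

**Step 4: conclusion.** By (11), $\int f\cdot b_l\,\pi\,d\theta=o(l^{2-k})$. Comparing with (10) gives $\int f\cdot b^{(i)}\pi\,d\theta=0$ for all $i\le k-2$. Since $f$ is arbitrary, these continuous functions vanish identically. Take $\beta_k=b^{(k-1)}$. ∎

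## Appendix C. Proof of Theorem 4

Part (a) is trivial when its rate exceeds one, so we may assume the rate is bounded. Let $\phi_j$ denote the clean polynomials, $\phi_j^\dagger$ the received ones, and $\mathcal O$ the set of corrupted indices.

We work on the intersection of the events $\mathcal E_{\theta_0}$ for the $m$ clean groups and for the whole clean sample. Its complement has negligible probability, because $m$ is polynomial in $l$.

**Screening.** By Lemma 8, each clean $\widehat Q_j$ is within $W_1$-distance $\rho=C\varepsilon\tau^{2/3}$ of $\delta_{\theta_0}$. A ball of radius $2\rho$ around an uncorrupted $\widehat Q_j$ thus contains a majority. The ball that defines the median is no larger, and it contains an uncorrupted member. So the median is within $3\rho$ of $\delta_{\theta_0}$, and
$$B(\theta_0,\varepsilon\tau/2)\subset D\subset B(\theta_0,2\varepsilon\tau).$$

In the coordinates of any clean group, $D\subset\{|y|\le3\tau\}$. Lemma 8 gives $\sup_D|\nabla\phi_j|\le C\tau\sqrt l$, so every uncorrupted index is retained.

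Any $\phi\in\mathcal P_k$ with $\sup_D|\nabla\phi|\le\tau^2\sqrt l$ also satisfies $\sup_D|\nabla^2\phi|\le C\tau l$. This follows by rescaling $D$ to the unit ball and using equivalence of norms.

**The density ratio.** We have $dQ^*\propto1_De^{\Delta}d\Pi_n$, where
$$\Delta=\sum_{j=1}^m(\phi_j-V_j)+\sum_{j\in\mathcal O\cap J}(\phi_j^\dagger-\log\pi)-\sum_{j\in\mathcal O}(\phi_j-\log\pi).$$
The gradient of the first sum at $\theta_0$ is $\sum_j\bar\eta_j(\theta_0)$. These terms are i.i.d. Theorem 3 gives their mean, and Proposition 2 bounds their second moment by $\tilde O(l^{2-k})$. By Chebyshev's inequality,
$$\xi:=\frac{\nabla\Delta(\theta_0)}{\sqrt n}=\frac{\sqrt n}{l^k}\{\beta_k(\theta_0)+O(l^{-1})\}+O_P(\varepsilon^{k-1}\tau^C)+O\Big(\frac{K\tau^2}{\sqrt m}\Big).\tag{12}$$
By (7) and the screening bounds,
$$\varrho:=n^{-1}\sup_D|\nabla^2\Delta|\le\tilde O(\varepsilon^{k-1})+CK\tau/m\to0 .$$
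Normalize $\Delta(\theta_0)=0$ and put $h=\sqrt n(t-\theta_0)$. Then
$$|\Delta-\xi\cdot h|\le\varrho|h|^2\quad\text{on }D.\tag{13}$$

**Conclusion.** Apply Appendix A with $n$ in place of $l$. On $D$, the $\Pi_n$-density of $h$ is at most $C\exp(-c|h-I_0^{-1}Z^{(n)}|^2)$. On bounded sets it differs uniformly by $o(1)$ from the density of $\mathcal N(I_0^{-1}Z^{(n)},I_0^{-1})$. Moreover, $\Pi_n(D^c)$ is negligible.

Since $Z^{(n)}$ and $\xi$ are $O_P(1)$, (13) gives
$$\int|1_De^\Delta-1|\,d\Pi_n=O_P(|\xi|+\varrho)+\Pi_n(D^c).$$
The left side bounds the total variation distance up to a constant, so (12) proves (a).

In case (b), $\xi\to c_0\beta_k(\theta_0)$ in probability. By (13) and dominated convergence, the law of $h$ under $Q^*$ merges with the exponential tilt of $\mathcal N(I_0^{-1}Z^{(n)},I_0^{-1})$ by $c_0\beta_k(\theta_0)\cdot h$. This tilt is the stated normal law. The last claim is the formula for the distance between two normal laws with equal covariance. ∎

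## Appendix D. Proof of Theorem 7

Suppose that (4) holds and that $m\ge cl^{2k-1}$ along a subsequence. We first treat $d=1$.

Let $S=(S_1,S_0)$ be the numbers of heads and tails in a group, and write $|S|=S_1+S_0$. The subset posterior, and hence $\phi$, is a function of $S$ that does not involve $u$. The score error is
$$\eta(S,\theta)=\phi'(\theta)-(S_1+1)+(|S|+2)\sigma(\theta).$$
Since $\deg\phi'<k$,
$$\partial_\theta^k\eta(S,\theta)=(|S|+2)\,\sigma^{(k)}(\theta).\tag{14}$$
Steps 1 and 2 show that (4) forces $\eta$ to be small and nearly unbiased. Steps 3 and 4 show that this contradicts (14).

**Step 1: consequences of accuracy.** Take any sequence $(\theta,u)$ in $[-1,1]\times\mathcal U$. On $D$, the function $\log(dQ/d\Pi_n)$ equals $\sum_j(\phi_j-V_j)$ up to a constant.

Put $h=\sqrt n(t-\theta)$. On $|h|\le1$, the sum $\sum_jV_j$ differs from its quadratic Taylor polynomial at $h=0$ by $O_P(n^{-1/2})$. By Appendix A, the $\Pi_n$-density of $h$ is bounded below in probability on this interval. Lemma 9, applied to the linear coefficient, gives
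$$\sum_{j=1}^mY_j\xrightarrow{P}0,$$
where the $Y_j$ are i.i.d. copies of $Y=\eta(S,\theta)/\sqrt n$.

Let $\psi$ be the characteristic function of $Y$. Then $\psi^m\to1$ uniformly on $[0,1]$. Taking continuous logarithms gives $m(\psi-1)\to0$ uniformly on $[0,1]$. Integrate the real part, using $1-(\sin y)/y\ge c\min(y^2,1)$, and evaluate the imaginary part at $1$. Since the sequence was arbitrary,
$$E\min(Y^2,1)=o(1/m),\qquad E\sin Y=o(1/m),\tag{15}$$
uniformly in $(\theta,u)$.

**Step 2: a truncation free of $\theta$ and $u$.** Let $\mathbb P$ and $\mathbb E$ refer to drawing $\theta$ from the prior conditioned on $[-1,1]$, and then drawing $S$ from model $u$. The law of $\theta$ given $S$ is log-concave and does not depend on $u$.

Put $R=\phi'(\theta)/\sqrt n$ and $\nu(S)^2=\mathbb E[R^2\mid S]$. Since $R-Y=V'(\theta)/\sqrt n$, we have $\mathbb E|R-Y|^4=O(m^{-2})$.

Lemma 10 gives $\mathbb E[R^4\mid S]\le C\nu^4$. The Paley–Zygmund inequality then gives $\mathbb P(|R|\ge\nu/2\mid S)\ge c$. With (15), we obtain
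$$\mathbb P(\nu>4)\le C\,\mathbb P(|R|>2)=o(1/m),$$
$$\mathbb E\min(\nu^2,16)\le C\,\mathbb E\min(R^2,1)=O(1/m).$$

Let $\mathcal G=\{S:\nu(S)\le4,\ |S|\le n\}$. This is a finite set that depends on neither $\theta$ nor $u$. Since $\mathbb P(|S|>n)=O(m^{-2})$, the bounds above give
$$\mathbb P(\mathcal G^c)=o(1/m),\qquad \mathbb E[Y^41_{\mathcal G}]=O(1/m).$$
By Cauchy–Schwarz,
$$\mathbb E[Y^21_{\mathcal G}]\le\mathbb E\min(Y^2,1)+\{\mathbb P(|Y|>1)\,\mathbb E[Y^41_{\mathcal G}]\}^{1/2}=o(1/m).$$
Also $|Y1_{\mathcal G}-\sin Y|\le1_{\mathcal G^c}+Y^21_{\mathcal G}$. Hence $\tilde\eta=\eta1_{\mathcal G}$ satisfies, uniformly in $u$,
$$\int_{-1}^1E_{\theta,u}\tilde\eta^2\,d\theta=o(l),\qquad 
\int_{-1}^1|E_{\theta,u}\tilde\eta|\,d\theta=o(\sqrt n/m)=o(l^{1-k}).\tag{16}$$

**Step 3: varying the stopping rule.** Write $\sigma=\sigma(\theta)$ and
$$\zeta=\sigma z+(1-\sigma)w-1,\qquad g_i=1+\sigma z+\dots+(\sigma z)^i .$$
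The heads and tails of a run of type $i$ have generating function
$$(1-\sigma)w\,g_i+(\sigma z)^{i+1}=1+\zeta g_i .$$
Therefore
$$\mathcal F:=E_{\theta,u}[z^{S_1}w^{S_0}]=\exp\Big(l\zeta\sum_iu_ig_i\Big).$$

Let $P(z,w)$ be a polynomial whose coefficients are continuous in $\theta$ and do not depend on $u$ or $l$. Define the finite sum
$$\Lambda(P)=\sum_{a,b}\tilde\eta((a,b),\theta)\,[z^aw^b](P\mathcal F),$$
where $[z^aw^b]$ extracts a coefficient. This is a function of $(\theta,u)$, and
$$\Lambda(1)=E_{\theta,u}\tilde\eta,\qquad \partial_{u_i}\Lambda(P)=l\,\Lambda(\zeta g_iP).\tag{17}$$

The heads and tails from runs of type $0$ are independent Poisson variables with means of order $l$. They are also independent of the other runs. The function $(z-1)^ae^{\mu(z-1)}$ generates the signed measure $\partial_\mu^a\mathrm{Poi}_\mu$. Its density with respect to $\mathrm{Poi}_\mu$ has second moment $a!/\mu^a$, as one sees by differentiating
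$$\sum_x\frac{\mathrm{Poi}_{\mu+s}(x)\,\mathrm{Poi}_{\mu+t}(x)}{\mathrm{Poi}_\mu(x)}=e^{st/\mu}.$$
Cauchy–Schwarz therefore gives
$$|\Lambda((z-1)^a(w-1)^b)|\le Cl^{-(a+b)/2}(E_{\theta,u}\tilde\eta^2)^{1/2}.$$
By (16), if $P$ vanishes to order $a$ at $(1,1)$, then uniformly in $u$,
$$\int_{-1}^1|\Lambda(P)|\,d\theta=o(l^{(1-a)/2}).\tag{18}$$

Call a sequence of functions $H(\theta,u)$ *small* if
$$\int_{-1}^1\Big|\int\chi H\,du\Big|\,d\theta=o(l^{1-k})\quad\text{for every }\chi\in C_c^\infty(\operatorname{int}\mathcal U).$$
Smallness is preserved by differentiation in $u$ and by multiplication by bounded functions of $\theta$. By (16), $\Lambda(1)$ is small.

We claim that $l\Lambda(\zeta P)$ is small for every $P$. The pair $(z-1,\zeta)$ is an affine coordinate system, and $g_0,\dots,g_{2k-1}$ span the polynomials in $z$ of degree less than $2k$. So $P$ is a combination of terms $\zeta^ag_i$, plus a multiple $P^\circ$ of $(z-1)^{2k}$. By (17),
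$$l\Lambda(\zeta^{a+1}g_i)=l^{-a}\,\partial_{u_0}^a\partial_{u_i}\Lambda(1),$$
which is small. The polynomial $\zeta P^\circ$ vanishes to order $2k+1$, so $l\Lambda(\zeta P^\circ)$ is small by (18). This proves the claim.

By (17) again, every $\partial_{u_i}\Lambda(P)$ is small. A test function on an open cube with integral zero is the divergence of a smooth, compactly supported vector field. Consequently,
$$\int\chi\,du=0\quad\Longrightarrow\quad\int_{-1}^1\Big|\int\chi\,\Lambda(P)\,du\Big|\,d\theta=o(l^{1-k}).\tag{19}$$

**Step 4: the contradiction.** Choose $f\in C_c^\infty(-1,1)$ with $\int f\sigma^{(k)}d\theta=1$. Let $\alpha_0=(1,0,\dots,0)$. Since monomials are linearly independent, there is $\chi\in C_c^\infty(\operatorname{int}\mathcal U)$ with
$$\int\chi(u)\,u^\alpha du=1\{\alpha=\alpha_0\}\qquad(|\alpha|\le k).$$
We evaluate
$$\mathcal T=\iint f(\theta)\chi(u)\,E_{\theta,u}[\partial_\theta^k\tilde\eta(S,\theta)]\,d\theta\,du$$
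in two ways.

First, $E_{\theta,u}|S|=l\sum_iu_ig_i|_{z=1}$, and $g_0=1$. Removing the truncation changes $\mathcal T$ by $o(l)$, by Cauchy–Schwarz. So (14) and the choice of $\chi$ give
$$\mathcal T=l+o(l).$$

Second, integrate by parts $k$ times in $\theta$. We have
$$\partial_\theta^k(f\mathcal F)=\mathcal F\sum_{|\alpha|\le k}l^{|\alpha|}u^\alpha P_\alpha$$
for polynomials $P_\alpha$ that do not depend on $u$ or $l$. Hence
$$\mathcal T=(-1)^k\sum_{|\alpha|\le k}l^{|\alpha|}\iint\chi(u)\,u^\alpha\Lambda(P_\alpha)\,d\theta\,du .$$
For $\alpha\ne\alpha_0$, the function $\chi u^\alpha$ has integral zero. By (19), the corresponding term is $o(l^{|\alpha|+1-k})=o(l)$. For the remaining term,
$$P_{\alpha_0}=(z-w)\sum_{i=1}^k\binom ki f^{(k-i)}\sigma^{(i)} .$$
This vanishes at $(1,1)$, so by (18) this term is also $o(l)$. Thus $\mathcal T=o(l)$, a contradiction.

**The case $d>1$.** Take the true $\vartheta$ to be $0$ and replace $\phi'$ by $\partial_1\phi(\cdot,0)$. The extra part of the log-posterior is quadratic, so Step 1 applies on the unit ball of $\mathbb R^d$.

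The summary now also depends on a Gaussian statistic $\omega$. This statistic is independent of $S$, and its law does not involve $(\theta,u)$. Carry out Step 2 conditionally on $(S,\omega)$, and then average $\tilde\eta$ over $\omega$. The average is well defined, because the constraint $\nu\le4$ bounds the polynomial coefficients for each $S$. Jensen's inequality preserves (16), and Steps 3 and 4 are unchanged. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 9.** *Let $f_1,f_2$ be probability densities on $\mathbb R^d$ with $\|f_1-f_2\|_{L^1}\le a$ and $f_2\ge c$ on the unit ball. Suppose $g\in\mathcal P_k$ satisfies $|\log(f_1/f_2)-g|\le a$ wherever $f_1>0$ in that ball. If $a$ is small enough, the coefficients of $g$ are bounded by $C(c,d,k)\,a$.*

*Proof.* By Markov's inequality, $|f_1/f_2-1|\le Ca$ on a set that fills at least half of the ball. On this set $|g|\le Ca$.

If the conclusion failed, there would be polynomials of unit coefficient norm that are bounded, on half of the ball, by numbers tending to zero. A subsequence would converge uniformly on the ball to a nonzero polynomial that vanishes on a set of positive measure. This is impossible. ∎

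**Lemma 10 (Carbery and Wright, 2001).** *There is a constant $C_k$ such that, for every log-concave probability measure $\mu$ on $\mathbb R$ and every polynomial $g$ of degree at most $k$,*
$$\int g^4d\mu\le C_k\Big(\int g^2d\mu\Big)^2 .$$

## Appendix F. Proof of Proposition 1

Up to a constant, the evidence lower bound at $\mathcal N(\mu,s^2)$ is $\alpha(l\mu-S_je^{\mu+s^2/2})+\log s$. It is concave in $(\mu,s)$, and its stationary point is (1).

Put $T_j=e^{\theta_0}S_j/l$, a gamma variable with shape and rate $l$. The full-data maximum likelihood estimator is $\hat\theta=\theta_0-\log\bar T$. The posterior density of $h=\sqrt n(\theta-\hat\theta)$ is proportional to $\exp\{\sqrt n\,h-ne^{h/\sqrt n}\}$. It converges in $L^1$ to the standard normal density.

(a) With $F(x)=x-1-\log x$,
$$\bar\mu-\hat\theta=\frac1m\sum_jF(T_j)-F(\bar T)-\frac1{2\alpha l}.$$
Let $\psi_0$ be the digamma function. Then
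$$EF(T_j)=\log l-\psi_0(l)=\frac1{2l}+\frac{1+o(1)}{12l^2},\qquad \operatorname{Var}F(T_j)=\psi_0'(l)-\frac1l=O(l^{-2}).$$
Also $F(\bar T)=O_P(1/n)$. Hence $\sqrt n(\bar\mu-\hat\theta)=a_n+O_P(l^{-1/2})$, which proves (a).

(b) The density of $-\sqrt l\log T_j$ converges locally uniformly to the standard normal density. Its median is $(1+o(1))/(3\sqrt l)$, because the gamma law with shape $l$ and rate one has median $l-1/3+o(1)$ (Choi, 1994). Apply the binomial central limit theorem to the number of $\mu_j$ below a given level. This gives
$$\sqrt n\,(\operatorname{med}_j\mu_j-\theta_0)-\frac{1+o(1)}3\,\frac m{\sqrt n}\ \Rightarrow\ \mathcal N(0,\pi/2).$$
Both coverage limits follow. ∎
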